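\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\DeclareMathOperator{\wt}{wt}

\title{One Relaxed Binary Can Make Sample-Based\\
Sum-of-Squares Programs Exponentially Large}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sample-based sum-of-squares (SOS) programming can avoid enumerating discrete
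variables by sampling an irreducible ambient variety and restoring the omitted
constraints with multipliers. We show that this step can have an exponential
price for a single binary variable. Our instances are cubic problems in $n$
box-constrained variables, obtained by forward simulation along a chain of cliques
of size at most $11$. If both values of the binary are sampled, the sparse
relaxation of Nezvadovitz and Rosen is exact at level one, with blocks of size at
most $12$. If the binary is relaxed during sampling, the optimality gap on the same
cliques is at least the full range of the objective until level $2^{\Omega(n)}$.
No other choice of cliques brings the gap below that range without level
$\Omega(n)$ and a block of size $2^{\Omega(n)}$, even after quotienting. A quartic
variant gives the same lower bounds for every irreducible ambient variety. These
bounds concern the models as stated, without added lifts. Conversely, for every
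model made of bounded-degree polynomial steps driven by free, spherical or binary
inputs, we show that each identity found by sampling follows from the constraints
with only an additive $O(n)$ in degree. Within this class, relaxing one binary can
therefore cost as many levels of the dense hierarchy, up to a constant factor, as
giving up sampling altogether.
\end{abstract}

\section{Introduction}\label{sec:intro}

Polynomial models of engineered systems often combine continuous dynamics with
switches, and sum-of-squares (SOS) relaxations \cite{lasserre} are among the few
general tools for bounding their optimal values. Their cost depends on the level at
which the bound becomes useful. \emph{Sample-based} SOS lowers that level by
replacing the constraint equations with points that satisfy them. Every identity
that holds on the sampled variety then comes for free, however hard it would be to
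derive from the equations.

Discrete variables complicate this picture, because they can split the constraint
variety $\cV$ into many components. Nezvadovitz and Rosen \cite{nr} propose to omit
the constraints responsible, to sample the \emph{ambient variety} $\cW\supseteq\cV$
that remains, and to give multipliers to the omitted constraints. They prove that,
at each level, the resulting bound lies between the traditional bound and the bound
obtained by sampling $\cV$ \cite[Theorem~3.1]{nr}:
\begin{equation}\label{eq:sandwich}
 \beta^*_{\R^n}\;\le\;\beta^*_{\cW}\;\le\;\beta^*_{\cV}.
\end{equation}
They then combine the construction with correlative sparsity to obtain semidefinite
programs (SDPs) with clique-sized blocks.

The ordering \eqref{eq:sandwich} does not say how much is lost. One might hope that
the loss is controlled by the number of omitted constraints, or by the number of
components whose enumeration was avoided. This seems most plausible for problems
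with small cliques that are sampled by forward simulation.

In this work, we show that there is no such control. Our instance can be pictured
as two gear trains that realize the same total ratio in different orders. A single
binary decides whether their input shafts are coupled. Samples of $\cV$ show at
once that coupled inputs give equal outputs. Samples of $\cW$ show every identity
of each train, but recovering this one fact from them takes an exponentially large
SDP, whichever cliques are used. We also prove a matching upper bound for
simulation models of this kind.

\subsection{Related Work}

Sampled SOS formulations go back to L\"ofberg and Parrilo \cite{lp} and, on
varieties, to Cifuentes and Parrilo \cite{cp}. The ambient-variety hierarchy and its
sparse forms are due to \cite{nr}. We know of no earlier lower bound for them.

Linear degree lower bounds for traditional SOS are classical for parity and
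knapsack \cite{grigparity,grigknap,schoenebeck}. Those systems have a linear number
of discrete variables. Here there is one, the rest of the model is a simulation
with a state of fixed dimension, and certificates may use all identities of $\cW$.
We also bound the block size \emph{after} quotienting, which can be far smaller than
the number of monomials. We borrow from Grigoriev \cite{grigparity} and Schoenebeck
\cite{schoenebeck} the idea of proving positivity by grouping characters into
equivalence classes. Our choice of gear ratio is a counting argument of
Gilbert--Varshamov type.

Sparse relaxations can be weaker than dense ones \cite{nd}, and their tightness and
convergence rates are studied in \cite{nqtz,kmr}. Our comparison is different. The
cliques can stay the same, and only the sampled variety changes.

Deriving vanishing identities from the original constraints is a standard way to
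compare SOS formulations \cite{rw}; see \cite{mastrolilli} for recent results on
Boolean systems. For general complete intersections, the classical bound on the
extra degree is exponential in the number of equations \cite{dfgs}, as is the bound
obtained by substituting simulation steps into one another. Our linear bound rests
on Skoda's division theorem \cite{skoda}. The principle that Jacobian minors almost
satisfy Skoda's integrability condition appears in \cite[Theorem~E]{elsv}. We apply
it after homogenization and keep track of degrees.

\subsection{Contribution Outline}

Section~\ref{sec:foundation} describes the relaxations and the class of
\emph{explicit} models. The remaining sections contain the following results.
\begin{itemize}
\item In Section~\ref{sec:instance}, we build explicit models with one binary whose
sparse relaxation on $\cV$ is exact at level one.
\item In Section~\ref{sec:fooling}, we turn a gap in a set of frequencies into an
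obstruction to certificates on $\cW$.
\item In Section~\ref{sec:size}, we deduce that level $2^{\Omega(n)}$ is needed on
the natural cliques, and that level $\Omega(n)$ and block size $2^{\Omega(n)}$ are
needed on any cliques. A variant of the instance extends this to all irreducible
ambient varieties.
\item In Section~\ref{sec:recovering}, we prove that on explicit models of bounded
degree, the dense traditional hierarchy matches any sampled bound within $O(n)$
further levels.
\end{itemize}
Section~\ref{sec:results} collects the matching bounds.

\subsection{Notation}

We write $h_{1:\ell}$ for $(h_1,\dots,h_\ell)$, and $\R[x_C]_{\le d}$ for the
polynomials of degree at most $d$ in the variables indexed by $C$. Varieties are
real and affine, and $\cI(\cU)$ is the ideal of polynomials vanishing on $\cU$. The
space $\langle h\rangle_\kappa$ consists of all sums $\sum_j\lambda_jh_j$ with
$\deg(\lambda_jh_j)\le\kappa$ for each $j$. A complex decision variable stands for
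two real \emph{coordinates}, its real and imaginary parts, and a complex equation
stands for two real equations. The \emph{weight} $\wt(A)$ of an integer $A$ is the
least number of terms $\pm2^j$, $j\ge0$, that sum to $A$. It is subadditive.

\section{Foundation}\label{sec:foundation}

Let $f^*$ be the minimum of a polynomial $f$ over
\[
 \cF=\{x\in\cV \mid g_i(x)\ge0\ \ \forall i\},\qquad
 \cV=\{x\in\R^n\mid h_{1:\ell}(x)=0\}.
\]
Omitting the equalities indexed by $J\subseteq\{1,\dots,\ell\}$ gives the ambient
variety $\cW_J=\{x\mid h_j(x)=0\ \ \forall j\notin J\}$.

\subsection{Sampled Certificates}

Samples are \emph{poised} for a variety if every relevant polynomial that vanishes
on the samples vanishes on the variety. We assume poisedness and exact arithmetic
throughout, so the samples themselves can be left out of the notation.

\begin{definition}\label{def:cert}
Fix a variety $\cU\supseteq\cV$, a finite family of nonempty \emph{cliques}
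$C_k\subseteq\{1,\dots,n\}$, and a \emph{level} $d\ge1$. A \emph{certificate for
$\beta$ on $\cU$} is a membership
\begin{equation}\label{eq:cert}
 f-\beta-\sum_k\Big(\sigma_{k,0}+\sum_i g_i\sigma_{k,i}+\sum_j h_j\lambda_{k,j}\Big)
 \;\in\;\cI(\cU).
\end{equation}
Here $\sigma_{k,i},\lambda_{k,j}\in\R[x_{C_k}]_{\le2d}$, each $\sigma_{k,i}$ is SOS,
and the inner sums run over the constraints whose variables lie in $C_k$. The
\emph{block size} of $C_k$ is the dimension of the space of functions on $\cU$ given
by $\R[x_{C_k}]_{\le d}$.
\end{definition}

A certificate proves $\beta\le f^*$. The block size is the length of the quotient
basis in \cite{nr}. It is the order of the clique's Gram matrices, and it is a lower
bound on the number of samples.

With one clique containing all variables, \eqref{eq:cert} is the \emph{dense}
relaxation of \cite[Sections~3--4]{nr}, and $\cU=\R^n$ gives traditional SOS. With
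several cliques, it covers the globally coupled sparse SDP of \cite[Section~5]{nr}.
It also covers the SDP with separator polynomials, because the separators cancel
when the local equations are added. Lower bounds for certificates therefore apply
to all of these programs. We do not require the running intersection property.

\subsection{Explicit Models}

\begin{definition}\label{def:explicit}
A model is \emph{explicit} if its variables split into \emph{inputs} and an ordered
list of \emph{states}, and its equalities are of the following two kinds.
\begin{itemize}
\item Each state $x_i$ has one \emph{step} $x_i-F_i=0$, where $F_i$ is a polynomial
in the inputs and the earlier states.
\item The remaining equalities are \emph{input constraints} $\|u\|^2-1=0$ or
$b(1-b)=0$, imposed on pairwise disjoint groups of inputs.
\end{itemize}
The objective and the inequalities are arbitrary polynomials.
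\end{definition}

Such a model is sampled by drawing the inputs and evaluating the steps. The class
includes polynomial dynamics with free or binary controls, unit quaternions as
inputs, and polynomial lifts.

\section{Building the Instance}\label{sec:instance}

Fix integers $T\ge1$ and $c\in[2^T,2^{T+1})$, and put
\[
 M=2^Tc,\qquad \theta=c/2^T\in[1,2),\qquad
 c_k=\lfloor\theta2^k\rfloor\quad(0\le k\le2T).
\]
Thus $c_0=1$, $c_T=c$ and $c_{2T}=M$. For $1\le k\le T$, the numbers
$a_k=c_k-2c_{k-1}\in\{0,1\}$ are the binary digits of $c$ after the leading one.

The variables are a real $b$ and complex $v$, $y_{0:2T}$ and $z_{0:2T}$, for a total
of $n=8T+7$ real coordinates $x_i$. The problem is
\begin{equation}\label{eq:gear}
\begin{aligned}
 \min\quad & f=b\,\big(1-|y_{2T}-z_{2T}|^2\big)\\
 \text{s.t.}\quad & b(1-b)=0,\qquad |y_0|^2=1,\qquad z_0=by_0+(1-b)v,\\
 & y_k=y_{k-1}^2\,y_0^{a_k},\qquad z_k=z_{k-1}^2 &&(1\le k\le T),\\
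 & y_{T+k}=y_{T+k-1}^2,\qquad z_{T+k}=z_{T+k-1}^2\,z_T^{a_k} &&(1\le k\le T),\\
 & 1-x_i^2\ge0 &&(1\le i\le n).
\end{aligned}
\end{equation}
This is an explicit model with inputs $b,y_0,v$. Its polynomials have degree at most
three and bounded integer coefficients. We number the equalities so that
$h_1=b(1-b)$.

The first train raises $y_0$ to the power $c$ and then to the power $2^T$. The second
applies the same powers to $z_0$ in the opposite order. By induction, the steps give
\begin{equation}\label{eq:powers}
 y_k=y_0^{c_k},\qquad z_k=z_0^{e_k},\qquad
 e_k:=\begin{cases}2^k,&k\le T,\\ 2^Tc_{k-T},&k\ge T.\end{cases}
\end{equation}
In particular, $y_{2T}=y_0^M$ and $z_{2T}=z_0^M$. For example, when $T=1$ and $c=3$,
the trains compute $(y_0^3)^2$ and $(z_0^2)^3$.

The natural decomposition is into the \emph{chain cliques} $C_0=\{b,v,y_0,z_0\}$ and
\[
 C_k=\begin{cases}
 \{b,\,y_0,\,y_{k-1},\,y_k,\,z_{k-1},\,z_k\},&1\le k\le T,\\
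 \{b,\,z_T,\,y_{k-1},\,y_k,\,z_{k-1},\,z_k\},&T<k\le2T.
 \end{cases}
\]
Each has at most $11$ real coordinates, and they have the running intersection
property in this order. The box constraints bound the variables of every clique.

\begin{proposition}[Exactness on Both Branches]\label{prop:exact}
For \eqref{eq:gear}, $\cV$ has two irreducible components, $f(\cF)=\{0,1\}$, and
$f^*=0$. With the chain cliques, $\beta=0$ has a certificate on $\cV$ at level one,
with blocks of size at most $12$ and no need for separators.
\end{proposition}

\begin{proof}
For each $b\in\{0,1\}$, the corresponding part of $\cV$ is the graph of a polynomial
map over the product of a circle and a plane, so it is irreducible. If $b=1$, then
$z_0=y_0$ and hence $z_{2T}=y_{2T}$. Thus $f=b=b^2$ on $\cV$. Both values of $b$ are
feasible, with $y_0=1$ and $v=0$. The membership $f-b^2\in\cI(\cV)$ involves only the
last clique, so all other terms can be zero.
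\end{proof}

Now relax the binary, and let $\cW:=\cW_{\{1\}}$. This variety is the graph of a
polynomial map over the product of a line, a circle and a plane, so it is smooth and
irreducible. It is the smallest irreducible variety of the form $\cW_J$. Indeed, if
$1\notin J$, then $\cW_J$ is the union of its nonempty parts $b=0$ and $b=1$.

Consider a certificate on any $\cW_J$ with $1\in J$. Since $\cW\subseteq\cW_J$ and
$h_j\in\cI(\cW)$ for $j\ge2$, it yields
\begin{equation}\label{eq:reduced}
 f-\beta-\sum_k\Big(\sigma_{k,0}+\sum_{i\in C_k}(1-x_i^2)\sigma_{k,i}
 +b(1-b)\lambda_{k,1}\Big)\;\in\;\cI(\cW),
\end{equation}
where $\lambda_{k,1}=0$ unless $C_k$ contains $b$. The $k$th summand lies in
$\R[x_{C_k}]_{\le2d+2}$, and block sizes on $\cW$ are no larger than those on
$\cW_J$. Our lower bounds use only \eqref{eq:reduced} and the block sizes on $\cW$.

\section{Fooling the Relaxation}\label{sec:fooling}

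We construct a linear functional under which the input shafts appear coupled and
the output shafts appear independent. For $\xi,\eta$ on the unit circle and
$b,s\in\R$, let $x(\xi,\eta;b,s)$ be the point with the given $b$ and
\[
 y_k=\xi^{c_k},\qquad z_k=\eta^{e_k},\qquad v=\xi+s(\eta-\xi).
\]
Since $by_0+(1-b)v=\xi+s(1-b)(\eta-\xi)$, we have
\begin{equation}\label{eq:onW}
 x(\xi,\eta;b,s)\in\cW\qquad\text{whenever }s(1-b)=1.
\end{equation}

For a polynomial $p$, let $p_{b,s}$ be the function
$(\xi,\eta)\mapsto p(x(\xi,\eta;b,s))$. It is a finite combination of the characters
$\chi_\mu=\xi^{\mu_1}\eta^{\mu_2}$, $\mu\in\mathbb{Z}^2$, with coefficients that are
polynomial in $(b,s)$. To track the frequencies $\mu$ that occur, assign a set to
each real coordinate:
\[
\begin{array}{c|c|c|c|c}
 \text{coordinate of} & b & v & y_k & z_k\\ \hline
 \text{frequencies} & (0,0) & \pm(1,0),\ \pm(0,1) & \pm(c_k,0) & \pm(0,e_k)
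\end{array}
\]
The \emph{spectrum} of a monomial is the set of all sums formed by choosing one
frequency for each of its factors, counted with multiplicity. Spectra are symmetric
about the origin and add under multiplication. If $p$ is a monomial, every
frequency of $p_{b,s}$ lies in its spectrum.

\begin{definition}
For an integer $R\ge1$, a monomial is \emph{$R$-safe} if its spectrum contains no
point $(m,-m)$ with $R<|m|\le2R$.
\end{definition}

Averaging over the coupled configurations $\xi=\eta$ sends every $\chi_{(m,-m)}$ to
one. The next result shows that safe monomials do not notice if this rule is cut
off at $|m|=R$.

\begin{theorem}[Frequency-Gap Obstruction]\label{thm:gap}
Let $R\ge1$ be an integer with $2R<M$. Suppose that, for every clique, all monomials
of degree at most $2d+2$ in its variables are $R$-safe. Then \eqref{eq:reduced}
implies $\beta\le-1$.
\end{theorem}

\begin{proof}
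Define linear functionals by
\[
 \Lambda[\chi_\mu]=
 \begin{cases}1,&\mu=(m,-m)\text{ with }|m|\le R,\\ 0,&\text{otherwise,}\end{cases}
 \qquad\qquad \cL[p]=\Lambda[p_{1,0}].
\]

\emph{Identities of $\cW$.} Let $p$ be a safe monomial. We claim that
$\Lambda[p_{b,s}]$ does not depend on $s$. Differentiating in $s$ gives a sum of
terms in which one coordinate of $v$ is replaced by the real or imaginary part of
$\eta-\xi$. Each such term is a combination of differences $\chi_\mu-\chi_{\mu'}$,
where $\mu$ and $\mu'$ lie in the spectrum of $p$ and $\mu-\mu'=\pm(1,-1)$. If
$\Lambda$ took different values on these two characters, one of $\mu,\mu'$ would be
$(m,-m)$ with $|m|=R+1\le2R$. Safety excludes this, which proves the claim.

Now let $p\in\cI(\cW)$ be a combination of safe monomials. For $b\ne1$, the claim
and \eqref{eq:onW} give
\[
 \Lambda[p_{b,0}]=\Lambda[p_{b,\,1/(1-b)}]=0.
\]
The left side is a polynomial in $b$, so it also vanishes at $b=1$. Thus $\cL[p]=0$.

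\emph{Squares.} Let $q$ be a real polynomial such that the product of any two of
its monomials, equal or not, is safe. Write $q_{1,0}=\sum_\mu\hat q_\mu\chi_\mu$. On
the frequencies that occur, declare $\mu\sim\nu$ if $\Lambda[\chi_{\mu-\nu}]=1$. This
relation is reflexive and symmetric. If $\mu\sim\nu$ and $\nu\sim\nu'$, then
$\mu-\nu'=(m,-m)$ with $|m|\le2R$. This difference lies in the spectrum of a safe
monomial, so $|m|\le R$. Hence $\sim$ is an equivalence relation. Since $q_{1,0}$ is
real-valued,
\[
 \cL[q^2]=\sum_{\mu\sim\nu}\hat q_\mu\overline{\hat q_\nu}
 =\sum_{\text{classes }S}\Big|\sum_{\mu\in S}\hat q_\mu\Big|^2\ge0 .
\]
In particular, $\cL[\sigma_{k,0}]\ge0$.

\emph{Constraints.} Let $i\in C_k$ and $q\in\R[x_{C_k}]_{\le d}$. If $x_i$ is $b$, then
$\cL[(1-x_i^2)q^2]=0$. Otherwise let $x_{i'}$ be the other coordinate of the same
complex variable. All complex variables have modulus one at $x(\xi,\eta;1,0)$, so
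$\cL[(1-x_i^2)q^2]=\cL[(x_{i'}q)^2]$. Since $x_{i'}$ and $x_i$ have the same
frequencies, the previous step applies to $x_{i'}q$, and this value is nonnegative.
Finally, $\cL$ vanishes on every multiple of $b(1-b)$.

\emph{Objective.} Every frequency in the spectrum of a monomial of $f$ lies in
$M\mathbb{Z}^2$. Since $M>2R$, these monomials are safe. Moreover,
$f_{1,0}=-1+\chi_{(M,-M)}+\chi_{(-M,M)}$, so $\cL[f]=-1$, while $\cL[1]=1$.

The polynomial in \eqref{eq:reduced} is therefore a combination of safe monomials,
and $\cL$ annihilates it. This gives $-1-\beta\ge0$.
\end{proof}

By Proposition~\ref{prop:exact}, a bound of $-1$ misses the optimum by the whole
range of $f$ on $\cF$.

\section{Forcing Large Programs}\label{sec:size}

It remains to find frequency gaps. For the chain cliques, divisibility supplies one.
For arbitrary cliques, we must choose $c$ with more care.

\subsection{Chain Cliques}

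\begin{theorem}[Chain Lower Bound]\label{thm:chain}
Let $c$ be odd, and use the chain cliques for \eqref{eq:gear}. If $1\in J$, then every
certificate for a bound $\beta>-1$ on $\cW_J$ has level
\[
 d\;\ge\;c/4-1\;\ge\;2^{T-2}-1 .
\]
\end{theorem}

\begin{proof}
Suppose that $4d+4<c$, and put $R=(2d+2)2^T$, so that $2R<M$. Let $(m,-m)$ lie in the
spectrum of a monomial of degree at most $2d+2$ in $C_k$. If $k\le T$, each factor
contributes at most $2^T$ in absolute value to the second entry, so $|m|\le R$. If
$k>T$, the first entry is divisible by $c$ and the second by $2^T$. Since $c$ is odd,
$M$ divides $m$. Hence $m=0$ or $|m|>2R$. In both cases the monomial is $R$-safe, and
Theorem~\ref{thm:gap} gives $\beta\le-1$.
\end{proof}

This bound already matters for small problems. With $T=10$ and $c=2047$, there are
$87$ variables. Sampling both branches solves the problem at level one. Sampling
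$\cW$ instead leaves a gap of at least one at every level up to $510$.

\subsection{Arbitrary Cliques}

A user facing Theorem~\ref{thm:chain} could merge cliques, add cliques that join
distant stages, or pass to the dense relaxation. To treat all these options at once,
we show that a small block can only reach frequencies described by integers of small
weight.

\begin{lemma}[Small Blocks Have Small Weights]\label{lem:weight}
Let a clique $C$ have block size $r$ on $\cW$ at level $d$. Then $d+1\le r$. Moreover,
let $k_1,\dots,k_t$ be indices with $t\le d$, repetitions allowed, and put
$A=\sum_i2^{k_i}$.
\begin{enumerate}
\item[(i)] If $C$ contains a coordinate of each $y_{k_i}$, then $\wt(A)\le2\log_2r$.
\item[(ii)] If $C$ contains a coordinate of each $z_{k_i}$ and all $k_i<T$, then
$\wt(A)\le\log_2r$.
\end{enumerate}
\end{lemma}

\begin{proof}
Every coordinate takes infinitely many values on $\cW$, so its powers of degree
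$0,\dots,d$ are linearly independent there. Hence $d+1\le r$.

Place each term $2^{k_i}$ in its own group, and merge two groups whenever their sums
are equal. The process ends with $u$ groups whose sums are distinct powers of two, so
$u\ge\wt(A)$. The $2^u$ unions $S\subseteq\{1,\dots,t\}$ of these groups have distinct
sums $A_S=\sum_{i\in S}2^{k_i}$.

For (i), form for each $S$ the product over $i\in S$ of a coordinate of $y_{k_i}$ that
lies in $C$. This is a monomial in $\R[x_C]_{\le d}$. On the points
$x(\xi,\eta;0,1)\in\cW$, it is a Laurent polynomial in $\xi$ with top exponent
\[
 \sum_{i\in S}c_{k_i}\;\in\;[\theta A_S-d,\ \theta A_S].
\]
Since $\theta\ge1$, each top exponent arises from at most $d+1\le r$ of the sets $S$.
Laurent polynomials with distinct top exponents are linearly independent on the
circle, so $r\ge2^u/r$. For (ii), the same construction gives Laurent polynomials in
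$\eta$ with top exponents $A_S$, so $r\ge2^u$.
\end{proof}

Next we choose $c$ so that the two trains cannot both describe a frequency of size
about $2^T$ with small weight.

\begin{definition}\label{def:generic}
The integer $c$ is \emph{generic} if there are no integers $m,A,B$ with
\begin{equation}\label{eq:bad}
\begin{gathered}
 2^T<|m|\le2^{T+1},\qquad |m-\theta A|\le2^{T/8},\\
 m\equiv B\pmod{2^T},\qquad \wt(A)+\wt(B)\le T/8 .
\end{gathered}
\end{equation}
\end{definition}

\begin{lemma}[Most Ratios Are Generic]\label{lem:generic}
For $T\ge120$, the fraction of integers $c\in[2^T,2^{T+1})$ that are not generic is at
most $144\cdot2^{-T/16}$, which is less than one.
\end{lemma}

\begin{proof}
Put $E=2^{T/8}\le2^{T-1}$ and $\omega=\lfloor T/8\rfloor$. In a solution of
\eqref{eq:bad}, the residues of $A$ and $B$ modulo $2^T$ are determined by the terms
$\pm2^j$ with $j<T$ in their shortest expansions. These terms form a multiset of at
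most $\omega$ symbols from an alphabet of size $4T$, where a symbol records a sign, an
exponent, and one of $A,B$. So the number of possible residue pairs is at most
\[
 \binom{4T+\omega}{\omega}\le(33e)^{T/8}\le2^{13T/16}.
\]
The residue of $B$ leaves two possibilities for $m$. Since $1\le\theta<2$, we have
$2^{T-2}<|A|<2^{T+2}$, so the residue of $A$ leaves at most eight possibilities for
$A$. Given $m$ and $A$, the inequality $|m-cA/2^T|\le E$ confines $c$ to an interval of
length less than $8E$, which contains at most $9E$ integers. Hence at most
$144\cdot2^{15T/16}$ of the $2^T$ values of $c$ are not generic.
\end{proof}

\begin{theorem}[Clique-Independent Lower Bound]\label{thm:main}
Let $T\ge120$ and let $c$ be generic. Use any family of cliques for \eqref{eq:gear}.
If $1\in J$, then every certificate for a bound $\beta>-1$ on $\cW_J$ has
\[
 \text{level}\quad d>T/16-1
 \qquad\text{and a block of size}\quad r>2^{T/100}.
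\]
\end{theorem}

\begin{proof}
Take $R=2^T$, so that $2R<M$. By Theorem~\ref{thm:gap}, some clique $C$ has a monomial
of degree at most $2d+2$ whose spectrum contains a point $(m,-m)$ with
$2^T<|m|\le2^{T+1}$. Fix a choice of frequencies for its factors that sums to this
point.

Let $A$ be the sum of $\pm2^k$ over the factors that are coordinates of some $y_k$,
with the chosen signs. Let $-B$ be the sum of the second entries contributed by the
factors that are coordinates of $v$ or of some $z_k$ with $k<T$. We have
$|c_k-\theta2^k|<1$, each factor from $v$ contributes at most one to the first entry,
and $2^T$ divides $e_k$ for $k\ge T$. Therefore
\[
 |m-\theta A|\le2d+2,\qquad m\equiv B\pmod{2^T}.
\]

Each factor adds at most one to $\wt(A)+\wt(B)$. If $2d+2\le T/8$, then $m,A,B$
satisfy \eqref{eq:bad}, contrary to genericity. This proves the bound on $d$.

Now suppose that the block size $r$ of $C$ on $\cW$ is at most $2^{T/100}$. By
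Lemma~\ref{lem:weight}, $2d+2\le2r\le2^{T/8}$. Set aside at most two factors, so that
at most $2d$ remain. We bound the contributions to $\wt(A)+\wt(B)$ separately.
\begin{itemize}
\item The factors set aside contribute at most $2$.
\item The remaining factors from the $y_k$ can be split into at most three groups,
each with a common sign and at most $d$ members. By Lemma~\ref{lem:weight}(i), they
contribute at most $6\log_2r$.
\item In the same way, by Lemma~\ref{lem:weight}(ii), the remaining factors from the
$z_k$ with $k<T$ contribute at most $3\log_2r$.
\item The remaining factors from $v$ add to $B$ an integer of absolute value at most
$2d$. Its weight is at most $\log_2(2d+1)\le1+\log_2r$.
\end{itemize}
Thus
\[
 \wt(A)+\wt(B)\le10\log_2r+3\le T/10+3\le T/8,
\]
which again contradicts genericity.
\end{proof}

\subsection{Arbitrary Ambient Varieties}

So far the ambient variety has been obtained by omitting constraints, as proposed in
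\cite{nr}. A variant of the instance defeats every irreducible choice. In
\eqref{eq:gear}, replace each equality $h_j=0$ with $j\ge2$ by the conditional
constraint $b\,h_j=0$. The resulting model has degree at most four and admits the
same chain cliques, although it is no longer explicit. Its constraint variety is
\[
 \cV'=\{b=0\}\;\cup\;\big(\cV\cap\{b=1\}\big),
\]
and both components are easy to sample.

\begin{corollary}[Failure of Every Irreducible Ambient Variety]\label{cor:all}
For the conditional model, $f^*=0$ has a level-one certificate on $\cV'$ with the
chain cliques. Under their respective assumptions on $T$, $c$ and the cliques, the
conclusions of Theorems~\ref{thm:chain} and~\ref{thm:main} hold for certificates on
every irreducible variety $\cU\supseteq\cV'$.
\end{corollary}

\begin{proof}
As before, $f=b^2$ on $\cV'$, and $b=0$ is feasible. For the second assertion, we show
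that $\cU=\R^n$. Otherwise $\cI(\cU)$ contains a nonzero polynomial $b^jp$ with $p$ not
divisible by $b$. The ideal is prime and does not contain $b$, so it contains $p$.
Then $p$ vanishes on the hyperplane $b=0$, a contradiction.

A certificate on $\cU$ is therefore a polynomial identity. Since $b\,h_j\in\cI(\cW)$
for $j\ge2$, it yields \eqref{eq:reduced}. Its blocks are at least as large as those on
$\cW$, so both proofs apply unchanged.
\end{proof}

\section{Recovering Identities}\label{sec:recovering}

Could another explicit model lose even more? Substituting the steps into one another
derives any identity of $\cV$, but at a degree that can be exponential in $n$. We show
that an additive linear term is enough. The tool is the following special case of
\cite[Th\'eor\`eme~1]{skoda}.

\begin{theorem}[Skoda's Division Theorem]\label{thm:skoda}
Let $P,H_1,\dots,H_\ell$ be polynomials on $\C^N$, with $\ell\le N$ and the $H_j$ not
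all zero, and let $\Omega$ be the open unit ball. If
$\int_\Omega|P|^2\,\|H\|^{-2\ell-\varepsilon}<\infty$ for some $\varepsilon>0$, then
$P=\sum_jQ_jH_j$ with $Q_{1:\ell}$ holomorphic on $\Omega$.
\end{theorem}

For nonconstant polynomials $h_{1:\ell}$, put $\varrho=\sum_j(\deg h_j-1)$.

\begin{lemma}[Jacobian Division]\label{lem:jacobian}
Let $h_{1:\ell}$ be nonconstant real polynomials in $n\ge\ell$ variables, and let
$\Delta$ be an $\ell\times\ell$ minor of their Jacobian matrix. If a real polynomial
$p$ of degree at most $\kappa$ vanishes at all their complex common zeros, then
$\Delta p\in\langle h\rangle_{\kappa+\varrho}$.
\end{lemma}

\begin{proof}
Using a new variable $x_0$, homogenize $h_j$ to $H_j$, and homogenize $p$ to a form
$\tilde p$ of degree $\kappa$. Let $I$ index the variables of the minor, and put
$\tilde\Delta=\det(\partial H_j/\partial x_i)_{j\le\ell,\,i\in I}$. This is a form of
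degree $\varrho$ that equals $\Delta$ at $x_0=1$.

The polynomial $x_0\tilde p$ vanishes at every common zero of $H_{1:\ell}$ in
$\C^{n+1}$. By the Nullstellensatz, one of its powers lies in the ideal they generate.
Hence there are $\varepsilon,\gamma>0$ with $|x_0\tilde p|\le\gamma\|H\|^{2\varepsilon}$
on the unit ball $\Omega$. As $\tilde p$ is bounded on $\Omega$, for some $\gamma'$ we get
\begin{equation}\label{eq:integral}
 \int_\Omega|\tilde\Delta\tilde p|^2\,\|H\|^{-2\ell-\varepsilon}
 \;\le\;\gamma'\int_\Omega|x_0|^{-1}\,\|H\|^{-2\ell+\varepsilon}\,|\tilde\Delta|^2 .
\end{equation}

Consider the polynomial map $\Psi=\big(x_0,\,(x_i)_{1\le i\le n,\ i\notin I},\,H_{1:\ell}\big)$
from $\C^{n+1}$ to $\C\times\C^{n-\ell}\times\C^\ell$. Its real Jacobian determinant is
$|\tilde\Delta|^2$. By B\'ezout's inequality, each point has at most $\prod_j\deg h_j$
preimages at which $\tilde\Delta\ne0$. By the change-of-variables formula, the integral
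on the right of \eqref{eq:integral} is at most
\[
 \Big(\prod_j\deg h_j\Big)\int_{(t,u,w)\in\Psi(\Omega)}|t|^{-1}\,\|w\|^{-2\ell+\varepsilon}.
\]
This is finite, because $\Psi(\Omega)$ is bounded and the two factors are locally
integrable on $\C$ and $\C^\ell$, respectively.

Theorem~\ref{thm:skoda} now gives $\tilde\Delta\tilde p=\sum_jQ_jH_j$ on $\Omega$. Take the
homogeneous Taylor terms of degree $\kappa+\varrho$ at the origin, set $x_0=1$, and take
real parts of the coefficients.
\end{proof}

For an explicit model, the Jacobian is triangular in suitable directions, and the
factor $\Delta$ can be removed.

\begin{theorem}[Linear-Degree Recovery]\label{thm:upper}
Consider an explicit model with $\ell_0$ input constraints. Every $p\in\cI(\cV)$ of
degree at most $\kappa$ belongs to $\langle h\rangle_{\kappa+\varrho+\ell_0}$.

Consequently, suppose that $\beta$ has a certificate on $\cV$ at level $d$, with any
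cliques. Let $\kappa$ be the largest of $\deg f$, $2d$ and the numbers $2d+\deg g_i$.
Then $\beta$ has a dense certificate on every variety containing $\cV$, including
$\R^n$, at level $\lceil(\kappa+\varrho+\ell_0)/2\rceil$.
\end{theorem}

\begin{proof}
The real inputs range over a product of lines, spheres and copies of $\{0,1\}$. This
product is Zariski dense in the complex solution set of the input constraints. The
states are polynomial functions of the inputs, so $p$ vanishes at all complex common
zeros of $h_{1:\ell}$. Also $\ell\le n$, so Lemma~\ref{lem:jacobian} applies.

List the input constraints first and then the steps in order. Associate a vector field
$X_j$ with each $h_j$:
\[
\begin{array}{c|c|c|c}
 h_j & \|u\|^2-1 & b(1-b) & x_i-F_i\\ \hline
 X_j & \tfrac12\,u\cdot\nabla_u & (1-2b)\,\partial/\partial b & \partial/\partial x_i\\ \hline
 X_jh_j & 1+h_j & 1-4h_j & 1
\end{array}
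\]
If $j'<j$, then $h_{j'}$ does not involve the variables differentiated by $X_j$. The
matrix $(X_jh_{j'})$ is therefore triangular, and its determinant is
$D=\prod_{j\le\ell_0}X_jh_j$. In particular, $D-1\in\langle h\rangle_{2\ell_0}$.

By the Cauchy--Binet formula, $D$ is a combination of maximal Jacobian minors with
polynomial coefficients of degree at most $\ell_0$. Lemma~\ref{lem:jacobian} gives
$Dp\in\langle h\rangle_{\kappa+\varrho+\ell_0}$. Since $\ell_0\le\varrho$, the same space
contains $p=Dp-(D-1)p$.

For the consequence, apply this to
$p=f-\beta-\sum_k\big(\sigma_{k,0}+\sum_ig_i\sigma_{k,i}\big)\in\cI(\cV)$. The result is a
polynomial identity, which is a certificate on every variety containing $\cV$.
\end{proof}

If the model has bounded degree, the new level is $d+O(n)$. For $d=O(n)$, the dense
blocks then have size $2^{O(n)}$.

The term $\varrho$ in the membership bound cannot be lowered. Take a free input $u$,
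the steps $h_1=x_1$ and $h_j=x_j-ux_{j-1}$ for $2\le j\le\ell$, and $p=u^{\kappa-1}x_\ell$.
Here $\ell_0=0$ and $\varrho=\ell-1$. On the curve $u=t$, $x_j=t^{j-\varrho}$, an identity
$p=\sum_j\lambda_jh_j$ becomes $t^\kappa=\lambda_1t^{1-\varrho}$. All coordinates are $O(t)$
as $t\to\infty$, so $\deg(\lambda_1h_1)\ge\kappa+\varrho$.

\section{Results}\label{sec:results}

We can now match each lower bound for \eqref{eq:gear}. That model has $\ell_0=2$ and
$\varrho\le12T+4$. Proposition~\ref{prop:exact} and Theorem~\ref{thm:upper}, with
$\kappa=4$, give an exact dense certificate on $\cW$ at level $6T+5$.

For the chain cliques, substitution suffices. We have
$f-b^2=b(1-b)-b\,|y_{2T}-z_{2T}|^2$. In the last term, eliminate $y_k$ and $z_k$ for
$k=2T,\dots,1$ in turn. Each elimination uses only the variables and steps of $C_k$, and
it at most triples the degree, including that of the multiplier terms. What remains is
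$b\,|y_0^M-z_0^M|^2$. Within $C_0$, this is a polynomial combination of the coordinates of
\[
 b(z_0-y_0)=b\,\big(z_0-by_0-(1-b)v\big)+b(1-b)(v-y_0).
\]
Thus $\beta=0$ has a certificate on the chain cliques at level $3^{2T+1}$. The block sizes
of these cliques at level $d$ lie between $d+1$ and $\binom{d+11}{11}$.
Table~\ref{tab:summary} summarizes the bounds.

\begin{table}[ht]
\centering
\caption{Least level, and least size of the largest block, for certifying a fixed
$\beta\in(-1,0]$ in \eqref{eq:gear}. Here $n=8T+7$ is large and $c$ is odd and generic.
By Lemma~\ref{lem:generic}, almost all odd $c$ qualify.}
\label{tab:summary}
\medskip
\begin{tabular}{llcc}
\toprule
Sampled variety & Cliques & Level & Block size\\
\midrule
$\cV$ (both branches) & chain & $1$ & at most $12$\\
$\cW$ (binary relaxed) & chain & $2^{\Theta(n)}$ & $2^{\Theta(n)}$\\
$\cW$ (binary relaxed) & best possible & $\Theta(n)$ & $2^{\Theta(n)}$\\
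$\R^n$ (traditional SOS) & best possible & $\Theta(n)$ & $2^{\Theta(n)}$\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}

The number of levels lost by passing to an ambient variety cannot be bounded in terms
of the number of omitted constraints, the number of components, the degrees and the
clique sizes. All of these are constant in \eqref{eq:gear}, yet the loss has the largest
order possible for an explicit model in the dense hierarchy. This supports sampling the
discrete branches whenever each clique sees only a few of them, as is done in the
registration experiment of \cite{nr}.

Our results are worst-case statements, and we have not optimized their constants. They
do not exclude a small certificate after a problem-specific lift or reformulation.
Whether useful lifts can be found automatically from samples of $\cW$ remains open.

\end{document}
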